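# How many steps of the steepest descent method must be changed to accelerate it?

Claude

*Autonomous unpublished manuscript*

**Abstract** Several efficient gradient methods for strictly convex quadratic programming interrupt the steepest descent method with a few steps of a different length. We determine, up to logarithmic factors, how much such interruptions can achieve in the worst case. Let $\kappa$ be a large bound on the condition number, with unrestricted dimension and exact arithmetic. If at most $J\ge1$ steplengths may differ from the Cauchy one, the number of iterations needed to reduce the gradient norm by the factor $\kappa$ is $\sqrt\kappa+\kappa/J^{3/2}$, up to powers of $\log\kappa$. The lower bound holds for all positive steplengths, even if they are chosen with complete knowledge of the problem. The upper bound is attained by a deterministic monotone method that is given bounds on the spectrum. In particular, about $\kappa^{1/3}$ departures from the exact line search are necessary and sufficient to reach, at this accuracy, the order $\sqrt\kappa\log\kappa$ of the conjugate gradient method.

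**Keywords** gradient methods · exact line search · Yuan steplength · worst-case complexity · quadratic programming.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\equiv\tfrac12x^TAx-b^Tx, \tag{1.1}$$

with $A$ symmetric positive definite, and the gradient iteration

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),\quad \alpha_k>0. \tag{1.2}$$

The Steepest Descent (SD) method always takes the Cauchy steplength $\alpha_k^{SD}=g_k^Tg_k/g_k^TAg_k$. Its iterates settle into a zigzag [2], and its worst-case iteration count grows linearly with the condition number.

A successful remedy is to keep the exact line search and interrupt it from time to time. Dai and Yuan [5] do so with the steplength introduced in [17], and Yuan [18] argues that frequent Cauchy steps belong in any good gradient method. Other short steps are used in [7,10]. The SDC method of De Asmundis, di Serafino, Hager, Toraldo and Zhang [6] follows $h$ Cauchy steps with $m$ steps of a constant Yuan steplength. In the experiments of [6], the choices $h=50$ and $m=2,4$ are among the best on the hardest problems, and they give monotone iterations. Thus a method can agree with SD in 96% of its steps and still be far faster.

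The $R$-linear convergence proved in [6] does not quantify this gain. Two questions remain. How much can be gained from a given number of interruptions? And, as asked in [6] for SDC, does non-monotonicity play an essential role?

Complexity results are available when the Cauchy step is abandoned. Chebyshev steplengths give the square-root dependence on the condition number of the Conjugate Gradient (CG) method [16,9]. Inverse steplengths with an arcsine distribution do so asymptotically [12,3], and steplengths computed from the whole problem can reproduce a CG iterate [1]. On the other hand, the worst-case asymptotic factor of the Barzilai-Borwein method [4] equals that of SD [15]. We know of no earlier bounds, uniform in the dimension, that relate the attainable acceleration to the number of non-Cauchy steps.

Let us call a step *free* if its length is not required to be $\alpha_k^{SD}$. Let $\mathcal N(\kappa,J)$ be the least $N$ with the following property: for every problem (1.1) with condition number at most $\kappa$, in any dimension, and for every $x_0$, some sequence of at most $N$ steps (1.2), at most $J$ of them free, reaches

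$$\|g_k\|\le\|g_0\|/\kappa. \tag{1.3}$$

We prove that, for large $\kappa$ and every integer $J\ge1$,

$$c\left(\sqrt\kappa\log\kappa+\frac{\kappa}{J^{3/2}\log^3\kappa}\right)\le\mathcal N(\kappa,J)\le C\left(\sqrt\kappa\log\kappa+\frac{\kappa\log^{26}\kappa}{J^{3/2}}\right). \tag{1.4}$$

The definition of $\mathcal N$ allows the steplengths to depend on the whole problem, so the lower bound applies to every steplength rule. The upper bound is attained by an explicit monotone method that needs only an interval containing the spectrum. Hence neither non-monotonicity nor further information can improve the worst case by more than logarithmic factors. The method reaches (1.3) in $O(\sqrt\kappa\log\kappa)$ iterations with only $O(\kappa^{1/3}\log^6\kappa)$ free steps.

The paper is organized as follows. Section 2 collects some properties of the Cauchy step. Section 3 describes the new method and Section 4 analyses it. Section 5 proves the lower bound, and Section 6 gives some conclusions.

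We write $\ell=\log\kappa$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and the constants in $O(\cdot)$ are absolute too. We make the following assumption.

**Assumption 1** *The arithmetic is exact, and $\kappa\ge\kappa_0$ for a sufficiently large absolute constant $\kappa_0$.*

We call $\xi=1/\alpha_k$ the *node* of step $k$. Let $\lambda_i$ be the eigenvalues of $A$, and let $\mu_i^k$ be the components of $g_k$ in an associated orthonormal basis. We use the measures

$$m_k=\sum_i(\mu_i^k)^2\delta_{\lambda_i},\qquad \nu_k=m_k/\|g_k\|^2 .$$

A step with node $\xi$ multiplies $m_k$ by the square of its *factor* $1-\lambda/\xi$. The mean of $\nu_k$ is $\theta_k=1/\alpha_k^{SD}$, and we denote its variance by $v_k$. The step decreases $f$ if and only if $\theta_k<2\xi$.

## 2 Preliminary results

If $v_k>0$, let $Q_k$ be the monic quadratic polynomial that is orthogonal to $1$ and $\lambda$ in $L^2(\nu_k)$. Its zeros $r_k^-<r_k^+$ satisfy

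$$(r_k^+-\theta_k)(\theta_k-r_k^-)=v_k. \tag{2.1}$$

The following facts are known; see [2,11].

**Lemma 2.1** *If step $k$ is a Cauchy step and $v_k>0$, then $d\nu_{k+1}=(\lambda-\theta_k)^2d\nu_k/v_k$ and*

$$Q_k(\lambda)=(\lambda-\theta_k)(\lambda-\theta_{k+1})-v_k,\qquad v_k(v_{k+1}-v_k)=\min_Q\int Q^2d\nu_k, \tag{2.2}$$

*where $Q$ ranges over the monic quadratic polynomials. In particular, $v_k\le v_{k+1}$, $v_k<\theta_k\theta_{k+1}$, and*

$$2r_k^\pm=\theta_k+\theta_{k+1}\pm\sqrt{(\theta_k-\theta_{k+1})^2+4v_k}. \tag{2.3}$$

The number $1/r_k^+$ is the Yuan steplength computed after step $k$; for this interpretation as a Ritz value see, e.g., [19]. Its limit along the SD iteration is found in [6]. We need a bound on its variation over finitely many steps.

**Lemma 2.2** *Consider the SD method. If $0<v_{k+3}\le2v_k$, then*

$$|r_{k+1}^\pm-r_k^\pm|\le C\,\frac{v_{k+3}-v_k}{r_k^+-r_k^-}. \tag{2.4}$$

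*Proof* Set $\beta_j=\sqrt{v_j}$ and $u_j=(-1)^jg_j/\|g_j\|$, so that $(A-\theta_jI)u_j=\beta_ju_{j+1}$. Then $u_j^Tu_{j+1}=0$ and $u_j^Tu_{j+2}=\beta_j/\beta_{j+1}$. Hence $e_j=\beta_{j+1}u_{j+2}-\beta_ju_j$ is orthogonal to $u_j$ and $u_{j+1}$, and $\|e_j\|^2=v_{j+1}-v_j$. With $d_j=\theta_{j+2}-\theta_j$, direct substitution gives

$$(A-\theta_jI)e_j=\beta_{j+1}e_{j+1}+\|e_j\|^2u_{j+1}+\beta_{j+1}d_ju_{j+2}. \tag{2.5}$$

We take the inner product with $u_j$ and use $e_j^Te_{j+1}=-\beta_ju_j^Te_{j+1}$ to obtain

$$e_j^Te_{j+1}=d_j\beta_j^2/\beta_{j+1}. \tag{2.6}$$

Let $\Delta=v_{k+3}-v_k\le\beta_k^2$. By (2.6), $|d_k|$ and $|d_{k+1}|$ are at most $C\Delta/\beta_k$. By (2.5), both $e_{k+1}^T(A-\theta_kI)e_k$ and $e_k^T(A-\theta_{k+1}I)e_{k+1}$ are then $O(\beta_k\Delta)$. Subtracting them and using (2.6), we get $|d_k||\theta_{k+1}-\theta_k|\le C\Delta$. Thus $|d_k|(r_k^+-r_k^-)\le C\Delta$, and (2.4) follows from (2.3). □

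## 3 A gradient method with few free steps

In this section and the next, the problem is scaled so that the spectrum lies in $[1,\kappa]$.

To motivate the method, suppose that $\nu_k$ has mass $1-a$ at $0$ and mass $a$ at a point $B$. The Cauchy nodes then alternate between $aB$ and $(1-a)B$. Moreover, starting from any two positive masses at these points, we can produce a desired value of $a$ with a single *steering step* of length

$$\alpha_k=\frac1B\left(1+\sqrt{\frac{\chi(a)}{\chi(\theta_k/B)}}\right),\qquad\chi(x)=\frac{x}{1-x}. \tag{3.1}$$

For $a=0$ this is the Yuan steplength. We use positive values of $a$ instead, so that long runs of Cauchy steps have nearly the arcsine distribution considered in [12]. The smallest nodes are supplied by free steps. These are taken in decreasing order, as in [8], to preserve monotonicity.

The main difficulty is that eigenvalues above $B$, with initially tiny components, may emerge and disturb the zigzag. The method detects this event and increases $B$ slightly.

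We first describe the distribution of the nodes. Let $\gamma=1/2+1/\ell$ and, for a positive integer $D$, set

$$\zeta_i(D)=\min\{1,(i/D)^{1/\gamma}\},\qquad\varphi(x)=|1-x|+\ell^{-3/2}x .$$

**Lemma 3.1** *There is an absolute integer $C_0\ge2$ such that, for $1\le j\le D\le\kappa^2$, $z\in[0,3/2]$ and $\zeta_i=\zeta_i(D)$,*

$$\prod_{i=j+1}^{C_0D}\varphi(z/\zeta_i)\le\kappa^C(1+z/\zeta_j)^{-cj}. \tag{3.2}$$

*Furthermore, the product is at most $1$ whenever $C\ell\le j\le C_0D$.*

*Proof* We may assume $z>0$. Let $I(\zeta)=\int_\zeta^\infty\log\varphi(z/u)\,d(u^\gamma)$. The classical integral $\int_0^\infty x^{-\gamma-1}\log|1-x|\,dx=(\pi/\gamma)\cot\pi\gamma$ gives

$$I(0)=z^\gamma\left(\pi\cot\pi\gamma+O(\ell^{-3/2}\log\ell)\right)<0 .$$

Let $x_*\in(3/2,2)$ solve $\varphi(x_*)=1$. If $z\le x_*\zeta$, the integrand is nonpositive for $u\ge\zeta$, and it is at most $-z/(2u)$ for $u\ge2\zeta$. If $z>x_*\zeta$, it is nonnegative on $(0,\zeta)$ and at least $\log(1+z/\zeta)$ on $(0,\zeta/4)$, and we use $I(0)<0$. In both cases,

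$$I(\zeta)\le-c\,\zeta^\gamma\log(1+z/\zeta).$$

Also, $-I(1)\le-\int_1^\infty\log|1-z/u|\,d(u^\gamma)\le Cz$.

As a function of a real index $i\in[j,D]$, $\log\varphi(z/\zeta_i)$ has at most two monotone pieces and modulus $O(\ell)$. Therefore

$$\sum_{i=j+1}^D\log\varphi(z/\zeta_i)\le D\big(I(\zeta_j)-I(1)\big)+C\ell\le-cj\log(1+z/\zeta_j)+CDz+C\ell .$$

Each of the other $(C_0-1)D$ factors equals $\varphi(z)\le e^{-z/3}$, so (3.2) holds for large $C_0$. Finally, if $j\ge D$ or $z\le\zeta_j$, every factor is at most $1$. Otherwise (3.2) bounds the product by $\kappa^C2^{-cj}$. □

The method has two parameters, $H,T\ge1$, with $HT\le\kappa$. With $C_1$ a large absolute constant, we set

$$\eta=\ell^{-2},\quad\omega=\ell^{-3},\quad\tau=\frac{\omega}{9H},\quad s=\ell^5,\quad K=\lceil\ell^7\rceil,$$

$$R=\left\lceil\frac{C_1s\kappa}{HT}\right\rceil,\quad D=\lceil RH^\gamma\rceil,\quad R_0=\lceil C_1\ell\rceil,\quad D_0=\lceil R_0(3T)^\gamma\rceil .$$

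The *list* consists of the nodes $\xi_i=T\zeta_i(D_0)$, in the order $i=C_0D_0,\dots,R_0$. A node leaves the list when a step is taken with it.

A *sweep* is defined as follows. For $i=C_0D,\dots,R+1$, round $\zeta_i(D)$ up to an integer power $\hat\zeta_i$ of $e^{-\eta}$, and define $a_i\in(0,1/3]$ by $\frac92a_i(1-a_i)=\hat\zeta_i$. A *block* consists of all indices with a common value $a_i=a$. For each block, in decreasing order of $a$, we take the steering step (3.1) and then one pair of Cauchy steps per index. We test

$$|\theta_k/B-a|\le\eta a \tag{3.3}$$

after the steering step and after each pair. After the first step of each pair we test

$$|\theta_k/B-(1-a)|\le\eta a. \tag{3.4}$$

Since $1/(2H)\le\zeta_R(D)\le1/H$, every block has $a\ge1/(9H)$, and there are $O(\ell^3)$ blocks. The first has $a=1/3$, and consecutive values of $a$ have ratio $1+O(\eta)$.

We can now state the method, which we call SDS (SD with Steering). A proposed node $\xi$ is *rejected*, and no step is taken, if $\theta_k\ge2\xi$.

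**SDS method.** Stop as soon as (1.3) holds. Take nodes from the list until one is rejected, and set $B=3T/2$. Then repeat the following cycle.

1. Take $K$ steps with node $2B/3$.
2. While $\theta_k<B/5$, take steps with node $B/3$. Then test $\theta_k\le3B/5$.
3. Perform a sweep.
4. Take $K$ steps with node $2B/3$.
5. Take nodes $\xi$ from the list until the sum of $\log(2T/\xi)$ over those taken in this cycle is at least $s$.

If a node is rejected or a test fails during a cycle, *abort* the cycle, replace $B$ by $B'=(1+\tau)B$, and begin a new cycle.

Every step decreases $f$. The last node of the list is at most $1/3$ and is always rejected, so the list is never exhausted. Each iteration needs one product with $A$, and only a fixed number of vectors and scalars is stored.

## 4 Complexity analysis of the SDS method

We normalize $\|g_0\|=1$. By monotonicity, until the method stops,

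$$\kappa^{-2}<\|g_k\|^2\le\kappa. \tag{4.1}$$

We call a set *negligible* at iterate $k$ if its $\nu_k$-mass is at most $\kappa^{-50}$.

The tests ensure that every steering node lies in $[B/3,2B/3]$ and is not rejected. Indeed, the ratio under the square root in (3.1) lies in $[1/3,2]$ for the first block and is $1+O(\eta)$ for the others. We shall repeatedly use three observations.

- A factor with node in $[B/3,2B/3]$ has modulus at most $1$ on $[0,B/2]$.
- The modulus of a factor with node at most $2B/3$ attains its maximum over $[B/2,B]$ at $B$. This covers all the free steps.
- Every node in a cycle is smaller than $B$, so the modulus of its factor increases on $[B,\infty)$.

Within a single cycle it is convenient to measure eigenvalues and nodes in units of $B$. In these units the spectrum still lies in $(0,\kappa]$.

**Lemma 4.1** *In units of $B$, let $W$ be the product of the factors of the Cauchy steps taken so far in a sweep. Suppose that exactly the pairs with index $i>j$ have been completed. Then, for $x\in[0,1/2]$, both $|W(x)|$ and $|W(1-x)/W(1)|$ are at most $1$. If $j\le D$, both are also at most $\kappa^C(1+x/\zeta_j(D))^{-cj}$.*

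*Proof* Let $z=\frac92x(1-x)\in[x,9/8]$. The nodes $p,q$ of pair $i$ have passed (3.3) and (3.4). Hence

$$|(1-x/p)(1-x/q)|=|1-z/\hat\zeta_i|+O(\eta x/a_i)\le\varphi(z/\zeta_i).$$

The same holds for the reflected nodes $1-q$ and $1-p$, which appear in $W(1-x)/W(1)$. Lemma 3.1 now gives the claims for complete pairs.

An unpaired factor has modulus at most $\kappa^2$, which can be absorbed in $\kappa^C$. Its modulus exceeds $1$ only in $W(x)$, and only if $x>2p$. In that case $a_j<1/3$, so $j<D$, and $x\ge c\zeta_j$. Since $j\ge\ell^5$, the second bound is then less than $1$. □

The next lemma shows that a zigzag between two narrow clusters is stable over long runs. In units of $B$, we write

$$w=\omega a,\qquad I_0=[0,w],\qquad I_1=[1-w,1+w].$$

**Lemma 4.2** *Let $1/(9\kappa)\le a\le1/3$, and let steps $k_0,\dots,k$ be Cauchy steps, with $k-k_0\le\kappa^3$. Suppose that, for $k_0\le j\le k$, we have $\min\{\theta_j,1-\theta_j\}\ge a/2$ and $\nu_j$ has mass at most $\kappa^{-25}$ outside $I_0\cup I_1$. Then*

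$$\theta_{k+1}(1-\theta_{k+1})=\theta_{k_0}(1-\theta_{k_0})+O(w),\qquad\theta_{k+1}=1-\theta_k+O(\omega).$$

*Proof* Since $\theta_j(1-\theta_j)-v_j=\int\lambda(1-\lambda)\,d\nu_j$, the hypotheses give

$$\nu_j(I_1)=\theta_j+O(w),\quad\nu_j(I_0)=1-\theta_j+O(w),\quad v_j=\theta_j(1-\theta_j)+O(w). \tag{4.2}$$

In particular, $v_j\ge\theta_j(1-\theta_j)/2\ge\kappa^{-3}$. By Lemma 2.1, $\nu_{k+1}$ has mass at most $\kappa^{-20}$ outside $I_0\cup I_1$, so (4.2) also holds for $j=k+1$.

Let $\bar\lambda_{i,j}$ and $V_{i,j}$ be the mean and variance of $\nu_j$ conditioned on $I_i$. Choosing $Q=(\lambda-\bar\lambda_{0,j})(\lambda-\bar\lambda_{1,j})$ in (2.2), we get

$$v_{j+1}-v_j\le8\left(\frac{V_{0,j}}{\theta_j}+\frac{V_{1,j}}{1-\theta_j}\right)+\kappa^{-18}. \tag{4.3}$$

Step $j$ reweights each conditional measure by $\psi(\lambda)=(\lambda-\theta_j)^2$. This changes its mean by the covariance of $\lambda$ and $\psi$, divided by the mean of $\psi$. On $I_0$ we have $\psi'\le-2(\theta_j-w)$ and $\psi\le\theta_j^2$. Therefore

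$$\bar\lambda_{0,j}-\bar\lambda_{0,j+1}\ge V_{0,j}/\theta_j .$$

In the same way, $\bar\lambda_{1,j+1}-\bar\lambda_{1,j}\ge V_{1,j}/(1-\theta_j)$.

The two means stay in intervals of total length $3w$. Summing (4.3) thus gives $0\le v_{k+1}-v_{k_0}\le Cw$, and the first claim follows from (4.2). The second follows from (4.2) and

$$\nu_{k+1}(I_0)=(1+O(\omega))\,\nu_k(I_0)\,\theta_k^2/v_k=(1+O(\omega))\,\theta_k .\qquad\square$$

We next show that a cycle can be aborted only if there is appreciable mass above $B'$.

**Lemma 4.3** *Suppose that, at the beginning of a cycle,*

$$m_k([B,\infty))\ge\kappa^{-41}m_k([B/2,\infty)),\qquad m_k([B,\infty))\ge8^{-K}. \tag{4.4}$$

*Then Step 2 takes $O(K)$ iterations. If the cycle is aborted, then $m_k([B',\infty))\ge\kappa^{-40}$ at that iterate. If it is completed, then (4.4) holds at its end.*

*Proof* By (4.4), $B\le\kappa$. Each iteration of Step 1 divides $m_k([B,\infty))$ by at most $4$, and each iteration of Step 2 multiplies it by at least $4$. The first claim follows from (4.1).

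Let $E=[B',\infty)$. We use units of $B$, except in part (d). Note that $\tau\le w$ for every block.

*(a) Concentration.* We claim that $[w,1-w]$ is negligible at every iterate of a block, including the one from which its steering step is taken. The same holds throughout Step 2, with $a=1/3$.

Let $P$ be the product of the factors since the beginning of the cycle. Then

$$|P(x)|\le e^{-c\ell^2},\qquad|P(1-x)|\le e^{-c\ell^2}|P(1)|,\qquad x\in[w,1/2].$$

For $a=1/3$, this damping comes from Step 1, because $K\omega\ge\ell^4$. In later blocks it comes from Lemma 4.1, because $\zeta_j\le9a/2$ and $j\omega\ge\ell^2$. The other factors do not spoil these bounds, by Lemma 4.1 and the observations above. The claim follows from (4.1) on $[w,1/2]$, and from the first inequality in (4.4) on $[1/2,1-w]$.

In particular, at any such iterate with $\theta_k\ge a/2$,

$$\nu_k([1-w,\infty))\ge\kappa^{-3}. \tag{4.5}$$

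*(b) Abort in Step 1, 2 or 4.* A rejection in Step 1 or 4 means that $\theta_k\ge4/3$. This gives $\nu_k(E)\ge1/(4\kappa)$, which suffices by (4.1).

For Step 2 it is enough to show that the test is passed if $\nu_k(E)\le\kappa^{-30}$. Step 1 makes $[w,1+\tau]$ negligible, so at least one step with node $1/3$ must have been taken to reach $\theta_k\ge1/5$. Since $\theta_{k-1}<1/5$, part (a) gives $\nu_{k-1}(I_1)/\nu_{k-1}(I_0)\le1/4+O(\omega)$. The last step multiplies this ratio by $4+O(\omega)$. Thus $\theta_k\le1/2+O(\omega)$, and the test is passed.

*(c) Abort in Step 3.* Suppose that a test fails at iterate $k+1$. The node of step $k$ is at most $1-a/2$. Hence, if $\nu_k(E)>\kappa^{-30}$, then $m_{k+1}(E)\ge\kappa^{-32}a^2/4\ge\kappa^{-40}$, as required.

Assume instead that $\nu_k(E)\le\kappa^{-30}$. All the nodes of the current block are smaller than $1-w$, so $\nu_j(E)/\nu_j([1-w,\infty))$ is nondecreasing along the block. By (4.5), $\nu_j(E)\le\kappa^{-27}$ at all its iterates $j\le k$. By (a), each of these measures has mass at most $\kappa^{-25}$ outside $I_0\cup I_1$.

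If $j$ is the index of the steering step, then $\nu_j(I_1)/\nu_j(I_0)=\chi(\theta_j)(1+O(\omega))$. By (3.1), that step changes the ratio to $\chi(a)(1+O(\omega))$, so $\theta_{j+1}=a+O(w)$. If $k>j$, we also apply Lemma 4.2 with $k_0=j+1$, recalling that $a$ and $1-a$ are at least $1/3$ apart. In either case $\theta_{k+1}$ is within $O(w)$ of the value prescribed by the test. Since $w=\eta a/\ell$, the test is passed, which is a contradiction.

*(d) Abort in Step 5.* We return to the original units. Suppose that $\xi_j$ is rejected. Since $\theta_k\ge\max\{1,2\xi_j\}$, we have $\nu_k((\xi_j,\infty))\ge1/(2\kappa)$. It suffices to show that $[\xi_j,B']$ is covered by three negligible intervals.

For $\lambda\ge T/2$ and $\xi\le T$,

$$\log|1-\lambda/\xi|\le C\log(2T/\xi)\log(1+\lambda/T).$$

Thus the list nodes taken in this cycle contribute at most $(1+\lambda/T)^{Cs}$ in modulus.

On $[B/2,B']$, this is outweighed by the factor $0.51^K$ from Step 4.

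On $[T/2,B/2]$, Lemma 4.1 bounds the contribution of the completed sweep by

$$\kappa^C(1+\lambda H/\kappa)^{-cR}\le\kappa^C(1+\lambda/T)^{-cC_1s},$$

where we used Bernoulli's inequality and $HT\le\kappa$. This interval is negligible if $C_1$ is large.

Finally, suppose that $\xi_j<T/2$. On $[\xi_j,T/2]$, Lemma 3.1 bounds the product of all the list factors used since iterate $0$ by $\kappa^C2^{-cR_0}$. In every cycle, completed or not, the remaining factors have a product of modulus at most $1$ on $[0,B/2]\supset[0,T/2]$. This interval too is negligible if $C_1$ is large.

*(e) Completion.* At the end of the sweep, and at the end of the cycle, $|P(\lambda)|\le|P(1)|\le|P(\lambda')|$ for $1/2\le\lambda\le1\le\lambda'$. The first inequality in (4.4) therefore holds at both times. Together with (4.1) and (4.5), it gives $m_k([1,\infty))\ge\kappa^{-46}$ at the end of the sweep. Each of the remaining $K+O(s)$ steps divides this mass by at most $4$, which proves the second inequality. □

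**Theorem 4.1** *Suppose that Assumption 1 holds, that the spectrum of $A$ lies in $[1,\kappa]$, and that $H,T\ge1$ with $HT\le\kappa$. From any starting point, the SDS method is monotone and reaches (1.3) with*

$$O\big(H\ell^{11}+\sqrt T\,\ell^3\big)\ \text{free steps}\qquad\text{and}\qquad O\left(\frac{\kappa\sqrt H}{T}\,\ell^9+\frac{\kappa}{\sqrt{HT}}\,\ell\right)\ \text{Cauchy steps}.$$

*Proof* Let $\xi_j$ be the node rejected before the first cycle. If $j>D_0$, then $\theta_k\ge2T$. If $j\le D_0$, then $[\xi_j,3T/2]$ is negligible by Lemma 3.1. In both cases $\nu_k([3T/2,\infty))\ge1/(4\kappa)$.

By (4.1), the bound $m_k([B,\infty))\ge\kappa^{-40}$ implies (4.4). So (4.4) holds for the first cycle and, by Lemma 4.3, for all the others. In particular $B\le\kappa$ throughout, and at most $O(\ell/\tau)=O(H\ell^4)$ cycles are aborted.

The sum of $\log(2T/\xi_i)$ over the list is $O(D_0)=O(\sqrt T\,\ell)$. Hence $O(\sqrt T\,\ell^{-4})$ cycles are completed. Each cycle has $O(\ell^7)$ free steps and $O(D)=O(\ell^5\kappa/(T\sqrt H))$ Cauchy steps. Only $O(D_0)$ steps precede the first cycle, and the bounds follow. □

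Taking $H=\kappa^{1/3}\ell^{-6}$ and $T=\kappa/H$, and restarting whenever (1.3) is met, we obtain the order of complexity of the CG method.

**Corollary 4.1** *Suppose that Assumption 1 holds and that the spectrum is known to lie in $[1,\kappa]$. For $0<\varepsilon\le1/\kappa$, the restarted SDS method reaches $\|g_k\|\le\varepsilon\|g_0\|$ monotonically in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations, of which $O(\kappa^{1/3}\ell^5\log(1/\varepsilon))$ are free.*

**Remark 4.1** *Corollary 4.1 holds without known spectral bounds if $\log(1/\varepsilon)$ is replaced by $\log(1/\varepsilon)+\ell^3$.* To see this, try the intervals $[2^{-i}\theta_0,2^j\theta_0]$, with $i,j\ge0$ and $\kappa'=2^{i+j}\ge\kappa_0$, in nondecreasing order of $\kappa'$. Run SDS from the current point, rescaled to the trial interval and limited to the numbers of steps and of free steps guaranteed for $\kappa'$. Keep an interval as long as each run reduces the gradient norm by the factor $\kappa'$.

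Some interval with $\kappa'\le4\kappa$ contains the spectrum, so only $O(\ell^2)$ runs fail. By monotonicity, each failure increases the gradient norm by at most the factor $\sqrt\kappa$. Each successful run costs $O(\sqrt\kappa)$ steps, and $O(\kappa^{1/3}\ell^5)$ free steps, per unit decrease of $\log\|g_k\|$. The claim follows.

## 5 A lower bound for all steplength choices

We now construct a problem on which new large eigenvalues keep emerging, however the free steps are chosen. The parameters of the SDS method play no role in this section.

**Theorem 5.1** *Suppose that Assumption 1 holds, and let $N$ be an integer with $N_0\le N\le\kappa/10$, where $N_0$ is an absolute constant. There are a problem (1.1), of dimension $2N+4$ and condition number at most $\kappa$, and a starting point with the following property. If (1.3) is reached in at most $N$ steps (1.2), at most $J\ge1$ of them free, then*

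$$N\ge c\sqrt\kappa\,\ell\qquad\text{and}\qquad NJ^{3/2}\ell^3\ge c\,\kappa .$$

We may assume $J\le N$. Let $y_i$ and $w_i$ be the abscissas and weights of the Gauss rule with $n=2N+4$ points for the weight $e^{-y}$ on $(0,\infty)$. The rule is exact up to degree $4N+7$, and $0<y_i<4n+2$ [14].

Define $y_*>0$ by $e^{y_*}y_*^{2N}=(2N)!$. By Stirling's formula, $y_*\in[N/2,N]$. We take $b=0$ and

$$\mu=\frac{10N}{\kappa},\qquad A=\operatorname{diag}(\mu+y_i),\qquad(g_0)_i=\sqrt{w_i}\,(1-y_i/y_*)^N .$$

The spectrum lies in $[\mu,10N]$, and $\mu\le1$. Fix a sequence of steps as in the theorem. Then $(g_k)_i=\sqrt{w_i}P_k(y_i)$, where

$$P_k(y)=(1-y/y_*)^N\prod_{j<k}\big(1-\alpha_j(y+\mu)\big)$$

has degree at most $2N$.

Until the proof of Theorem 5.1, we use the variable $y=\lambda-\mu$, and we subtract $\mu$ from all nodes and from $\theta_k$ and $r_k^\pm$. The results of Section 2 remain valid, since they apply to the positive definite matrix $A-\mu I$. By exactness of the rule, $\|g_k\|^2=\int_0^\infty P_k^2e^{-y}dy$, and $\nu_k$ has the same moments up to order $7$ as the probability density

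$$h_k(y)=P_k(y)^2e^{-y}/\|g_k\|^2,\qquad y\ge0 .$$

On $(y_*,\infty)$, the function $P_0^2e^{-y}$ has integral $1$ and first moment $y_*+2N+1$. Hence $1\le\|g_0\|^2\le2$ and $\theta_0\ge N$.

The Laguerre polynomials $L_j$ are orthonormal for $e^{-y}$ and satisfy $|L_j(y)|\le e^{y/2}$ for $y\ge0$ [14]. Their explicit expansion also gives $|L_j(y)|\le e^{2\sqrt{j|y|}}$ for real $y$. By the Cauchy-Schwarz inequality,

$$h_k\le2N+1,\qquad P_k(y)^2\le(2N+1)\|g_k\|^2e^{4\sqrt{2N|y|}}\quad(y\in\mathbb R). \tag{5.1}$$

A density bounded by $2N+1$ has variance at least $cN^{-2}$, so $cN^{-2}\le v_k\le CN^2$.

We track the upper end of the visible spectrum through

$$Y_k=\max\{y\ge0:h_k(y)\ge N^{-40}\},\qquad F_k=\max_{j\le k}Y_j .$$

**Lemma 5.1** *We have $\theta_k\le Y_k$, $r_k^+\le Y_k+1$ and $N\le F_k\le40N$.*

*Proof* Splitting at $y=N^{20}$ and using Markov's inequality, we see that $\{h_k<N^{-40}\}$ has $h_k$-mass at most $11N^{-19}$. Thus $Y_k$ is well defined, and $Y_k\le40N$ by (5.1).

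If $r_k^+>Y_k$, the orthogonality of $Q_k$ and the Cauchy-Schwarz inequality on $(Y_k,\infty)$ give

$$(r_k^+-Y_k)v_k\le(r_k^+-Y_k)\int(y-r_k^-)^2h_k\,dy=\int(y-r_k^-)^2(y-Y_k)h_k\,dy\le CN^{3-19/2}.$$

Hence $r_k^+\le Y_k+CN^{-9/2}$. By (2.1), $\theta_k\le r_k^+-cN^{-3}\le Y_k$. Finally, $F_k\ge Y_0\ge\theta_0\ge N$. □

The next lemma limits how fast the density can decay beyond a new record $F_k$. Its proof uses the Poisson representation that is standard for weighted polynomials [13].

**Lemma 5.2** *Let $1\le t\le N/10$ and $Y_k=F_k$. Let $\bar y\in[F_k+3t,F_k+4t]$ be at distance at least $1/(4N)$ from every free node. Then*

$$-\log h_k(\bar y)\le C\Big(\ell+\frac{t^{3/2}}{\sqrt N}+\ell\sum_\xi\big(1+|\xi-F_k|/t\big)^{-3/2}\Big),$$

*where the sum runs over the free nodes.*

*Proof* Let $y_0=F_k-t$, and write $y(\sigma)=y_0\cosh^2(\sigma/2)$ for $\sigma>0$. Then $F_k=y(\sigma_1)$ and $\bar y=y(\sigma_2)$, where $\sigma_1<\sigma_2$ are both of exact order $\sqrt{t/N}$.

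The function $u=\frac12\log(h_k/(2N+1))$ is nonpositive. Up to a constant, it equals $\sum_\xi\log|y-\xi|-y/2$, summed over the zeros of $P_k$. Write each zero as $\xi=y_0(2+\rho+1/\rho)/4$ with $|\rho|\le1$. For $y=y_0(2+z+1/z)/4$ we have

$$|y-\xi|=\frac{y_0}{4|\rho|}\,|1-\rho z|\,|1-\rho/z| .$$

Poisson's formula in the unit disc therefore yields

$$\frac{u(y(\sigma))}{\sinh\sigma}=\frac1\pi\int_0^\pi\frac{u(y_0\cos^2(\psi/2))}{\cosh\sigma-\cos\psi}\,d\psi+\sum_\xi\frac{D_\xi(\sigma)}{\sinh\sigma}-\frac{y_0}4,\qquad D_\xi(\sigma)=\log\left|\frac{1-\rho e^{\sigma}}{1-\rho e^{-\sigma}}\right| .$$

Since $u\le0$, the integral is nondecreasing in $\sigma$. Also $u(F_k)\ge-C\ell$. It follows that

$$-u(\bar y)\le C\ell+\sum_\xi E_\xi,\qquad E_\xi=\frac{\sinh\sigma_2}{\sinh\sigma_1}D_\xi(\sigma_1)-D_\xi(\sigma_2).$$

If $\xi\in[0,y_0]$, then $|\rho|=1$ and $D_\xi(\sigma)=\sigma$. If $\xi<0$, then $\rho\in(-1,0)$, and $D_\xi$ is odd with uniformly bounded first and third derivatives. In both cases $E_\xi\le C\sigma_2^3$.

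If $\xi=y(a)>y_0$, then $D_\xi(\sigma)=\sigma-G(\sigma)$, where

$$G(\sigma)=\log\left|\frac{\sinh((a+\sigma)/2)}{\sinh((a-\sigma)/2)}\right|\ge0 .$$

There are three cases.

- If $a<\sigma_1$, then $G$ decreases on $[\sigma_1,\sigma_2]$, so again $E_\xi\le C\sigma_2^3$.
- If $\sigma_1<a\le2\sigma_2$, then $\xi>F_k$, so $\xi$ is a free node by Lemma 5.1. Here $\xi-F_k\le Ct$. The separation from $\bar y$ gives $E_\xi\le C\sigma_2^3+G(\sigma_2)\le C\ell$.
- If $a>2\sigma_2$, then $\xi$ is again free. The function $G$ is odd, and both $G'(0)$ and $\max_{[0,a/2]}|G'''|$ are $O(1+a^{-3})$. Since $a^2\ge c\min\{1,(\xi-y_0)/N\}$, we get
$$E_\xi\le C\sigma_2^3(1+a^{-3})\le C\sigma_2^3+C\big(1+|\xi-F_k|/t\big)^{-3/2}.$$

There are at most $2N$ zeros, and $N\sigma_2^3\le Ct^{3/2}/\sqrt N$. Summing completes the proof. □

We can now bound the number of long Cauchy steps.

**Lemma 5.3** *For every $t\ge1$, at most $CJ\ell^2(1+t^{3/2}/\sqrt N)$ Cauchy steps have $\theta_k\le t$.*

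*Proof* Call these steps *low*. We may assume $t\le c_0N$ for a small absolute constant $c_0$, since otherwise the claim is trivial. At a low step, $r_k^-\le t$, and $v_k\le10tN$ by Lemma 2.1.

For $\theta_k+1\le y\le50N$, define $\Phi_k(y)=\log\big(h_k(y)(y-\theta_k)\big)$. By (5.1), $\Phi_k(y)\le C\ell$. If step $k$ is a Cauchy step and $y\ge r_k^++1$, then Lemma 2.1 gives

$$\Phi_{k+1}(y)-\Phi_k(y)=\log\big(1+Q_k(y)/v_k\big)\ge0. \tag{5.2}$$

A *period* is a maximal interval of indices on which $\lfloor F_k/t\rfloor$ is constant. A *segment* is a maximal interval of Cauchy steps on which $\lfloor\log_2v_k\rfloor$ is constant. Cauchy steps do not decrease $v_k$, so there are $O(J\ell)$ segments. We discard the last $\lceil C_2\ell\rceil$ indices of each segment, where $C_2$ is a large absolute constant. This removes $O(J\ell^2)$ steps.

*The remaining low steps lie in $O(J\ell)$ periods.* Consider a segment that contains one of them, and let $\Sigma$ be this segment without its last three indices. We have $v_k\le20tN$ on the segment. The denominators in (2.4) are at least $2\sqrt{v_k}$, and the numerators sum over $\Sigma$ to at most $3\min_\Sigma v_k$. Hence $r_k^\pm$ vary on $\Sigma$ by at most $C\sqrt{tN}\le N/10$. In particular, $r_k^-\le N/4$ on $\Sigma$.

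Let $\bar r=\max\{N,\max_\Sigma r_k^+\}$. If $\bar r>N$, then $r_k^+-r_k^-\ge N/2$ on $\Sigma$, and (2.4) shows that $r_k^+$ varies only by $O(t)$. Whether or not $\bar r>N$, Lemma 5.1 thus gives $F_k\ge\bar r-Ct$ on $\Sigma$.

On the other hand, $Y_k<\bar r+t$ at every retained index. Otherwise we would have $Q_j(Y_k)/v_j\ge1/30$ for all $j\in\Sigma$. By (5.2), $\Phi_j(Y_k)$ would then rise from at least $-40\ell$ to above its upper bound before the end of $\Sigma$, provided that $C_2$ is large.

So $F_k$ varies by $O(t)$ on the retained part of the segment, which therefore meets $O(1)$ periods.

*Each period contains few low steps.* At the first index $k$ of a period, $Y_k=F_k$. Since $J\le N$, we can choose $\bar y$ as in Lemma 5.2. Throughout the period, $r_j^+\le F_k+t+1\le\bar y-t$.

Consider the steps between consecutive indices of the period. By (5.2), a Cauchy step does not decrease $\Phi_j(\bar y)$, and a low step increases it by at least $\log(21/20)$. A free step with node $\xi$ multiplies $h_j(\bar y)$ by

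$$\frac{(\bar y-\xi)^2}{\int(y-\xi)^2h_j\,dy}\ge cN^{-4},$$

so it decreases $\Phi_j(\bar y)$ by at most $C\ell$. If the period contains $J'$ free steps, it therefore contains at most $C\big(\ell(1+J')+|\log h_k(\bar y)|\big)$ low steps.

We insert the bound of Lemma 5.2 and sum over the $O(J\ell)$ relevant periods. Different periods have different values of $\lfloor F_k/t\rfloor$, so each free node contributes $O(\ell)$ to the total. This proves the lemma. □

*Proof of Theorem 5.1* We return to the variable $\lambda$. Let $P$ be the final polynomial $P_k$, and set $p(\lambda)=P(\lambda-\mu)/P(-\mu)$. Then $p(0)=1$. The zeros of $p$ are the nodes of the steps and $N$ copies of $y_*+\mu$, so they are all positive. Since $P(-\mu)\ge1$ and $\|g_k\|^2\le2/\kappa^2$, (5.1) gives

$$|p(\lambda)|\le\kappa^{-1/2}e^{\lambda/2}\quad(\lambda\ge\mu),\qquad p(-t)\le\kappa^{-1/2}e^{2\sqrt{2N(t+\mu)}}\quad(t\ge0). \tag{5.3}$$

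Taking $t=0$ proves that $N\ge c\sqrt\kappa\,\ell$.

Each zero in $(0,t]$ contributes a factor of at least $2$ to $p(-t)$. For $t\ge1$ there are thus at most $C\sqrt{Nt}$ such zeros.

Call the free nodes, and the Cauchy nodes not exceeding $N^{1/3}$, *exceptional*. By Lemma 5.3, their number is at most $M=\lceil CJ\ell^2\rceil$. For the other zeros we combine the two counting bounds and sum over $t=2^iN^{1/3}$, $i\ge0$:

$$\frac12+\sum\frac1\xi\le3+C\sum_t\min\left\{\sqrt{N/t},\ J\ell^2\sqrt{t/N}\right\}\le S,\qquad S=C\sqrt J\,\ell .$$

It remains to prove that $\mu\ge c/(MS)$, since this is the second claim of the theorem.

Let $\Lambda=M/S$. If $\mu\ge\Lambda/4$ there is nothing to prove. Otherwise write $p=p_1p_2$, with $p_1(0)=p_2(0)=1$, where $p_2$ collects the nonexceptional zeros that are at least $2\Lambda$. Then $\deg p_1\le M+2\Lambda S=3M$.

The entire function $U(z)=p_2(z)e^{-z/2}$ satisfies $|U(z)|\le e^{S|z|}$, and $U\ge e^{-2M}$ on $[0,\Lambda]$. Let $\tilde U$ be its Taylor polynomial of degree $6M$ at $0$. Cauchy's estimates on $|z|=2\Lambda$ give

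$$|\tilde U-U|\le e^{2M}2^{-6M}\le U\quad\text{on }[0,\Lambda].$$

The polynomial $p_1\tilde U$ therefore has degree at most $9M$ and value $1$ at $0$. By (5.3), its modulus on $[\mu,\Lambda]$ is at most $2\kappa^{-1/2}\le1/2$. The extremal property of Chebyshev polynomials yields

$$2\le\cosh\left(9M\operatorname{arccosh}\frac{\Lambda+\mu}{\Lambda-\mu}\right)\le\exp\left(CM\sqrt{\mu/\Lambda}\right).$$

Hence $\mu\ge c\Lambda/M^2=c/(MS)$. □

We finally combine the two bounds.

**Theorem 5.2** *Under Assumption 1, the inequalities (1.4) hold for every integer $J\ge1$. The upper bound is attained by a deterministic monotone method that is given an interval $[\mu,\kappa\mu]$ containing the spectrum.*

*Proof* The lower bound is trivial if $\mathcal N(\kappa,J)>\kappa/10$. Otherwise apply Theorem 5.1 with $N=\max\{N_0,\mathcal N(\kappa,J)\}$. Its first inequality rules out $N=N_0$ for large $\kappa$, and the lower bound follows.

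For the upper bound, let $C_3$ be a large absolute constant. If $J\ge C_3\kappa^{1/3}\ell^6$, use Corollary 4.1 with $\varepsilon=1/\kappa$.

If $C_3\ell^{11}\le J<C_3\kappa^{1/3}\ell^6$, use Theorem 4.1 with $H=J/(C_3\ell^{11})$ and $T=H^2$. There are then at most $J=O(\sqrt\kappa)$ free steps, and $O(\ell^9\kappa H^{-3/2})=O(\ell^{26}\kappa J^{-3/2})$ Cauchy steps.

If $J<C_3\ell^{11}$, the classical bound $O(\kappa\ell)$ for the SD method suffices. □

**Remark 5.1** The SDC, SDCM and Dai-Yuan methods [6,5] take at most $Nm/h$ free steps in their first $N$ iterations. By (1.4), their worst-case iteration count for (1.3) is at least

$$c\min\left\{\kappa/\ell^3,\ (\kappa/\ell^3)^{2/5}(h/m)^{3/5}\right\}.$$

No choice of the non-Cauchy steplengths can therefore give such a cyclic scheme the CG order unless $h/m=O(\kappa^{1/6}\ell^{11/3})$.

## 6 Conclusions

For strictly convex quadratic problems of unrestricted dimension, at relative tolerance $1/\kappa$, we determined up to logarithmic factors the best worst-case speed-up over SD that $J$ non-Cauchy steps can give. It is $J^{3/2}$ until $J$ reaches about $\kappa^{1/3}$, where the CG order is attained. This speed-up can be achieved while decreasing the objective function at every step.

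The SDS method was designed to establish these bounds. Its logarithmic factors are large, we have not tested it numerically, and our analysis does not cover rounding errors. Our results also do not show that SDC itself is accelerated in the worst case. Open questions include the exact powers of $\log\kappa$ in (1.4), and whether the same trade-off can be attained by a rule as simple as that of SDC.
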